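# Echo learning without Jacobians: exact gradients for discontinuous and non-differentiable activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Hamiltonian Echo Learning (RHEL) estimates gradients from three runs of a physical system and never evaluates a Jacobian. Its known guarantees nevertheless assume that the Jacobian exists. We remove this assumption for Hamiltonians built from scalar activation functions. Under a nondegeneracy condition, we prove that the loss is differentiable and that RHEL converges to its gradient from almost every initial state. The activations may be any functions of bounded variation, such as thresholds and quantizers, or any Hölder functions of exponent above $1/2$. The exponent $1/2$ is sharp. If a triangular wave of arbitrarily small amplitude is added to the pre-activations, the result holds for *all* locally bounded measurable activations. The guarantee extends to stacks of units and, for bounded variation, to the leapfrog implementation when the time step is small compared with the nudging strength. For a single threshold neuron, Backpropagation Through Time returns zero at every step size while RHEL recovers the true, nonzero gradient.

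## 1 Introduction

A sequence model realized as a physical system inherits the response curves of its components. These may switch, saturate or quantize. For such a device, a learning rule that only compares trajectories is more natural than one that differentiates the equations of motion.

Hamiltonian Echo Backpropagation, due to López-Pastor and Marquardt [2], is such a rule. The system runs freely, its momenta are flipped, and a small nudge keeps it from retracing its path exactly. Pourcel and Ernoult [1] extended it to sequences under the name RHEL. Their main theorem states that, for twice differentiable Hamiltonians and vanishing nudge, RHEL agrees with the continuous adjoint state method (ASM). They also prove agreement with Backpropagation Through Time (BPTT) for leapfrog units and for stacks of them. Later work covers Lagrangian and dissipative formulations [3], generalized reciprocity and time reversal [4, 6], and non-Hamiltonian echoes [5].

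These guarantees concern differentiable dynamics, which leaves three questions open: i) what the echo computes when the adjoint equation has no classical meaning; ii) how rough a device can be before the echo fails; iii) whether the answers survive discretization and stacking. Our contributions are as follows.

- In continuous time, RHEL returns the exact gradient along every *regular* trajectory (Theorem 3.1). Regularity constrains an activation only at the finitely many levels where its argument starts, stops, turns around or has a corner. The smooth theorem of [1] is the case with no rough activation.
- Almost every trajectory is regular if the activations have slightly more than half a derivative at almost every point. With a small triangular sweep, no smoothness or continuity is needed (Theorem 3.2). The half-derivative condition cannot be weakened (Proposition 4.1).
- Leapfrog RHEL and RHEL chaining converge to the same true gradient (Theorems 3.3 and 3.4), in a setting where BPTT does not (Proposition 4.2).

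## 2 Problem statement

### 2.1 Notations & model description

**Notations.** The state is $\Phi=(\phi,\pi)\in\mathbb R^{2d}$, the parameter is $\theta$ and the input is $u$. We write $\Xi=(\Phi,\theta,u)$ and
$$J(\phi,\pi)=(\pi,-\phi),\qquad \Sigma_z(\phi,\pi)=(\phi,-\pi),\qquad \Sigma_x(\phi,\pi)=(\pi,\phi).$$
The forward pass takes place on $[0,T]$.

**Hamiltonian model.** Let $\sigma_1,\dots,\sigma_m:\mathbb R\to\mathbb R$ be *activations*, with primitives $S_i$. We consider
$$H[\Phi,\theta,u]=\mathcal H[\Phi,\theta,u,S_1(z_1),\dots,S_m(z_m)],\qquad z_i=g_i[\phi,\theta,u].\tag{1}$$
This includes the nonlinear unit of [1] with $\tanh$ replaced by any activation. It also includes Hopfield energies $\frac12S(\phi)^\top WS(\phi)$ with a hard sigmoid $S$, and spring networks with arbitrary force laws $\sigma(\phi_i-\phi_j)$.

Let $c_i$ be the derivative of $\mathcal H$ in its argument $S_i$. The gradient of $H$ in $\Xi$ is
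$$\nabla H=b_0+\sum_{i=1}^m b_i\,\varsigma_i,\qquad b_0=\nabla_\Xi\mathcal H,\quad b_i=c_i\nabla g_i,\tag{2}$$
where $\varsigma_i$ is the output of the $i$-th activation.

A neuron may rest on a discontinuity, so we define outputs in the spirit of Filippov [7]. Along a Lipschitz path $z$, an *output* of $\sigma$ is a measurable $\varsigma$ such that, for almost every $t$:

- $\varsigma(t)=\sigma(z(t))$ if $\dot z(t)\ne0$;
- $\inf_U\sigma\le\varsigma(t)\le\sup_U\sigma$ for every neighbourhood $U$ of $z(t)$.

The function $\sigma(z(t))$ is always an output. A *trajectory* is an absolutely continuous solution of $\dot\Phi=J\nabla_\Phi H$ for some choice of outputs. When several trajectories exist, our statements hold for any choice among them.

**Assumptions.** We always assume:

- **(A1)** $\mathcal H$ and the $g_i$ are $C^2$, and $\mathcal H$ is even in $\pi$. The $\sigma_i$ are Borel and locally bounded.
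- **(A2)** The input is continuous. It is $C^{1,1}$ on each closed interval between finitely many *breakpoints*, which include $0$ and $T$.
- **(A3)** The cost $\ell[\Phi,t]$ is even in $\pi$, and $\ell$ and $\nabla_\Phi\ell$ are continuous.

For statements about almost every initial state we also assume:

- **(A4)** $\nabla^2_\pi\mathcal H$ is invertible and $\nabla_\phi g_i\neq0$ everywhere. For bounded inputs and all outputs, $|\nabla_\Phi H|\le M(1+|\Phi|)$.

### 2.2 Learning as constrained optimization

**Problem formulation.** We want the gradient of
$$L=\int_0^T\ell[\Phi(t),t]\,dt\quad\text{subject to}\quad\dot\Phi=J\nabla_\Phi H[\Phi,\theta,u(t)],\quad\Phi(0)=x.$$

**Algorithmic baseline.** The ASM uses $\sigma_i'$. This derivative may exist nowhere, or it may vanish almost everywhere although the activation is not constant. We therefore compare RHEL with the derivative of $L$ itself, whose existence is part of what we prove.

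## 3 RHEL with rough activations

### 3.1 Continuous time & equivalence with the true gradient

The algorithm is that of [1]. The echo $\Phi^e(t,\epsilon)$ solves
$$\Phi^e(0)=\Sigma_z\Phi(T),\qquad\dot\Phi^e=J\nabla_\Phi H[\Phi^e,\theta,u(T-t)]-\epsilon J\nabla_\Phi\ell[\Phi^e,T-t].$$
The estimators are
$$\Delta_\Phi(t,\epsilon)=\frac{\Sigma_x\big(\Phi^e(t,\epsilon)-\Phi^e(t,-\epsilon)\big)}{2\epsilon},\qquad
\Delta_\theta(t,\epsilon)=-\frac{\nabla_\theta H[\Phi^e(t,\epsilon)]-\nabla_\theta H[\Phi^e(t,-\epsilon)]}{2\epsilon}.$$
The estimator $\Delta_u$ is defined like $\Delta_\theta$, with $\nabla_uH$ in place of $\nabla_\theta H$.

**Definition 3.1.** A level $z\in\mathbb R$ is *good* for $\sigma$ if $S$ is differentiable at $z$ with derivative $\sigma(z)$. It is *tame* if
$$\int_0^1\frac{\omega_z(h)}{h^{3/2}}\,dh<\infty,\qquad\omega_z(h)=\sup_{|z'-z|\le h}|\sigma(z')-\sigma(z)|.\tag{3}$$
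A trajectory is *regular* if, for each $i$:

- **(R1)** $z_i(\tau)$ is good for $\sigma_i$ at each breakpoint $\tau$.
- **(R2)** On each closed interval between breakpoints, every zero $t_*$ of $\dot z_i$ is simple, and $z_i(t_*)$ is tame for $\sigma_i$. Simple means that $|\dot z_i(t)|\ge c|t-t_*|$ near $t_*$ for some $c>0$.

Almost every level is good, whatever the activation, and tame levels are good.

**Theorem 3.1.** *Let $\Phi$ be a regular trajectory. It is the only trajectory from $x$, and the echoes exist for small $\epsilon$. For almost every $t$, and for $t=T$, the limits*
$$\lambda(t)=\lim_{\epsilon\to0}\Delta_\Phi(t,\epsilon),\qquad G(t)=\lim_{\epsilon\to0}\int_0^t\Delta_\theta(s,\epsilon)\,ds$$
*exist. The loss is Fréchet differentiable in $(x,\theta)$ at the given point, and*
$$d_xL=\lambda(T),\qquad d_\theta L=G(T).$$
*Its derivative along a Lipschitz input perturbation $\eta$ is $\lim_{\epsilon\to0}\int_0^T\Delta_u(T-t,\epsilon)\cdot\eta(t)\,dt$.*

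*For almost every $t$, the vectors $\lambda(t)$ and $G(t)$ are the gradients of $\int_{T-t}^T\ell$ with respect to $\Phi(T-t)$ and $\theta$. If the activations are continuous, this holds for every $t$.*

For $m=0$ every trajectory is regular, and we recover Theorem 3.1 of [1] for inputs satisfying (A2). In general $\Delta_\theta$ has to be integrated in time, because its limit can contain Dirac masses.

**Theorem 3.2.** *Assume (A4) and fix $\theta$.*

1. *If almost every level is tame for each $\sigma_i$, then the trajectory from almost every $x$ is regular.*
2. *Suppose that an input coordinate $u_0$ enters every $g_i$ additively, and fix the other coordinates. For every $R$ there is $\kappa_0$ with the following property. If $u_0$ is a triangular wave of any amplitude in $(0,1]$ with slopes $\pm\kappa$, $\kappa>\kappa_0$, then the trajectory from almost every $x$ with $|x|\le R$ is regular. No condition beyond (A1) and (A4) is placed on the activations.*

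A level at which $\sigma$ is differentiable is tame. Part 1 therefore covers every activation of locally bounded variation, even one with a dense set of jumps. It also covers every $C^\alpha$ activation with $\alpha>1/2$, even a nowhere differentiable one, and sums and products of these.

*Proof sketch.* Perturb a pre-activation $z$ to $z+\zeta$. The chain rule gives
$$\dot z\,\big(\sigma(z+\zeta)-\sigma(z)\big)=\frac d{dt}\big(S(z+\zeta)-S(z)\big)-\sigma(z+\zeta)\,\dot\zeta .$$
After division by $\dot z$ and integration by parts, the change in impulse is of the order of $\zeta$, and $\sigma$ has not been differentiated. Condition (3) makes this work where $\dot z$ vanishes. The limit defines a symmetric bilinear form that replaces the Hessian of $H$, and its symmetry identifies the echo with the gradient. Theorem 3.2 follows from Liouville's theorem and an occupation-time estimate. Full proofs are in Appendix A.1. ∎

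**Example.** Take $T=1$, $\ell=\phi$, $\sigma=\mathbf 1_{(0,\infty)}$ and
$$H=\tfrac12\pi^2-\max(\phi+\theta,0),\qquad\theta=0,\qquad x=(\phi_0,\pi_0)\in(-1,0)\times(1,2).\tag{4}$$
The neuron crosses the threshold at $t_c=-(\phi_0+\theta)/\pi_0$, and $L=\phi_0+\pi_0/2+(1-t_c)^3/6$. Hence
$$d_\theta L=\frac{(1-t_c)^2}{2\pi_0}>0.$$
The two echoes cross the threshold at slightly different times. Between these times $\Delta_\theta$ is a pulse of height $1/(2\epsilon)$, and its area tends to $d_\theta L$.

### 3.2 Extension to discrete time

Let $H=E[\pi,\theta]+V[\phi,\theta,u]$, with $E$ of class $C^2$ and $V$ of the form (1). Let $\ell$ depend on positions only. With $\delta=T/K$ and $u_k=u((k+\frac12)\delta)$, the Hamiltonian Recurrent Unit (HRU) of [1] is
$$\phi_{k+\frac12}=\phi_k+\tfrac\delta2\nabla_\pi E[\pi_k],\qquad\pi_{k+1}=\pi_k-\delta\nabla_\phi V[\phi_{k+\frac12},\theta,u_k],\qquad\phi_{k+1}=\phi_{k+\frac12}+\tfrac\delta2\nabla_\pi E[\pi_{k+1}].$$

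The two echoes start from $\Sigma_z\Phi_K$ and apply the same map with inputs $u_{K-1},\dots,u_0$. On reaching index $k=K,\dots,0$, their momenta receive the kicks $\pm\epsilon n_k$, where $n_k=\delta\nabla_\phi\ell[\phi_k,k\delta]$.

Let $H^{1/2}$ be the average of $H$ just before and just after the momentum update of a step. Each step contributes
$$-\frac\delta{2\epsilon}\Big(\nabla_\theta H^{1/2}\big|_{+\epsilon}-\nabla_\theta H^{1/2}\big|_{-\epsilon}\Big),$$
and we call the sum $G^\delta(\epsilon)$. The same expression with $\nabla_u$, for the step with input $u_k$, is $\Delta_{u_k}$. Finally, $\lambda^\delta(\epsilon)$ is $\Delta_\Phi$ evaluated on the last echo states.

**Theorem 3.3.** *Suppose that the activations have locally bounded variation and that the continuous trajectory from $x$ is regular. If $\epsilon\to0$ and $\delta/\epsilon\to0$, then*
$$\lambda^\delta(\epsilon)\to d_xL,\qquad G^\delta(\epsilon)\to d_\theta L.$$

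The discrete theorem of [1] sends $\epsilon\to0$ at fixed $\delta$ and obtains BPTT. Proposition 4.2 shows that the two regimes give different answers for rough activations.

### 3.3 Learning stacks of units via RHEL chaining

Consider $N$ units of the form (1), with parameters $\theta^{(l)}$ and initial states $x^{(l)}$. For $l\ge2$, the input of unit $l$ is $\phi^{(l-1)}$, possibly together with fixed external signals satisfying (A2). The cost is evaluated on unit $N$.

Chaining [1] runs the echoes from the top down. For $l<N$, the echoes of unit $l$ are nudged, with strength $\pm\epsilon$, by the linear cost $\Delta^{(l+1)}_u(t,\epsilon)\cdot\phi$. In discrete time, unit $l$ receives $\phi^{(l-1)}_k$ at step $k$. For $l<N$, its kicks are $n_k=\Delta^{(l+1)}_{u_k}$ for $k<K$, with $n_K=0$.

**Theorem 3.4.** *Suppose that the trajectory of every unit is regular. Then $L$ is Fréchet differentiable in all initial states and parameters at the given point, and for every $l$,*
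$$d_{x^{(l)}}L=\lim_{\epsilon\to0}\Delta_\Phi^{(l)}(T,\epsilon),\qquad d_{\theta^{(l)}}L=\lim_{\epsilon\to0}\int_0^T\Delta_\theta^{(l)}(t,\epsilon)\,dt.$$
*If the units and the cost are as in Theorem 3.3, the discrete chained estimators have the same limits as $\epsilon\to0$ and $\delta/\epsilon\to0$.*

Positions are $C^{1,1}$ in time, so they are admissible inputs and Theorem 3.2 applies one layer at a time. Under its hypotheses it suffices to choose each $x^{(l)}$ outside a null set determined by the layers below.

## 4 Counterexamples

**Sharpness of the half derivative.** Take $T=1$, $\ell=\phi$ and
$$H=\tfrac12\pi^2-\phi+S(\phi+\theta)-S(\phi),\qquad\theta=0,\qquad\pi_0\in(-1,0),\tag{5}$$
with $\sigma$ continuous. The trajectory has one simple turning point, at the level $\phi_*=\phi_0-\pi_0^2/2$. It meets every requirement of regularity except possibly the tameness of $\phi_*$. Put $G_\epsilon=\int_0^1\Delta_\theta(t,\epsilon)\,dt$.

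**Proposition 4.1.**

1. *Let $\omega$ be any concave modulus of continuity with $\int_0^1\omega(h)h^{-3/2}dh=\infty$. For $\sigma(z)=\omega((z-\phi_*)_+)$, we have $G_\epsilon\to-\infty$.*
2. *There is a bounded $\sigma\in C^{1/2}$ such that $G_\epsilon$ has no finite limit, for almost every $x$ with $\pi_0\in(-1,0)$.*

Thus (3) is the exact condition on the modulus of continuity in Theorem 3.1, and $1/2$ is the exact Hölder threshold in Theorem 3.2(1).

**Failure of BPTT.**

**Proposition 4.2.** *Consider (4), where $d_\theta L>0$. For every $\delta$ and almost every $x$, the BPTT gradient in $\theta$ is $0$. Moreover, $G^\delta(\epsilon)=0$ outside a set of initial states of measure at most $2\epsilon/\delta$.*

So a nudge that is too small for the time step loses the learning signal, even in exact arithmetic.

## 5 Discussion

**Limitations.** Roughness must enter through finitely many scalar activations with smooth arguments. Rough activations can occur in every layer of a stack, but they cannot be nested within one Hamiltonian. We prove convergence without a rate, and our constants depend on the trajectory and the horizon. With a sweep, the gradient obtained is that of the swept model. We report no training experiments.

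**Related work.** For piecewise smooth systems with finitely many transversal events, sensitivities obey classical jump conditions [8]. EventProp [9] applies such conditions to spiking networks through a separate backward computation. The echo needs neither event detection nor jump formulas, and our activations need not be piecewise smooth.

Stewart and Anitescu [10] showed that differentiating a discretized discontinuous system gives wrong sensitivities, and that smoothing repairs this when the step is small compared with the smoothing width. Proposition 4.2 is an instance of their observation. In Theorem 3.3 the nudge takes the role of the smoothing.

Flows with forces of bounded variation are well posed [11, 12] and differentiable in measure [13]. Champagnat and Jabin [14] prove well-posedness for bounded $H^{3/4}$ forces. They also give a turning-point example in which the exponent $1/2$ appears, and Proposition 4.1 uses the same mechanism. These works allow forces without the structure (1). They do not give classical differentiability at a prescribed parameter, or convergence of the echo.

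Our proofs draw on several known ideas. Transversal motion restores uniqueness [15], averaging along a path smooths a vector field [16], and dither smooths a nonlinearity [17]. The occupation-time argument is a variant of Bulinskaya's lemma [18]. For smooth systems, the link between echoes and the action functional is developed in [3].

**Future work.** It remains open whether these results extend to nested rough networks. We also do not know when, in the presence of grazing trajectories, the limit in $\epsilon$ commutes with an average over initial states.

**Conclusion.** RHEL remains exact for a class of devices on which the classical adjoint equation is undefined and BPTT can be wrong.

# A Supplementary material

## A.1 Theoretical results in continuous time

**Summary.**

- We construct trajectories (Lemma A.1).
- We linearize one activation (Lemma A.2), then $\nabla H$ (Lemma A.3), then the dynamics (Lemma A.4).
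- We prove the echo identity for general error signals (Theorem A.5), which gives Theorem 3.1 and the continuous part of Theorem 3.4.
- We prove Theorem 3.2.

### A.1.1 Definitions & existence

For a path on an interval $I$, set
$$\|f\|_I=\sup_I|f|+\int_I|\dot f|,\qquad\|f\|_{\rm Lip}=\sup|f|+\operatorname{ess\,sup}|\dot f|.$$
For Lipschitz $z$, the change of variables formula gives $\frac d{dt}S(z)=\sigma(z)\dot z$ almost everywhere. Hence every output satisfies
$$\tfrac d{dt}S(z)=\varsigma\,\dot z\quad\text{a.e.}\tag{6}$$

**Lemma A.1.** *Let the input be Lipschitz. Allow an additional term $-\epsilon J\nabla_\Phi\ell+(0,n(t))$ in the dynamics, with $n$ bounded and Borel. Replace each $S_i$ by mollifications $S_i^\nu$. Every uniform limit of solutions of the mollified systems is a trajectory. In particular, trajectories exist locally and can be continued as long as they stay bounded.*

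*Proof.* The coefficients $b_i$ converge uniformly along the solutions. So does $\dot\phi^\nu$, because $b_i$ has no $\pi$-component for $i\ge1$. Hence $\dot z_i^\nu\to\dot z_i$ in $L^\infty$.

Along a subsequence, $\sigma_i^\nu(z_i^\nu)$ has a weak-$*$ limit $\varsigma_i$, and the equation passes to the limit. The function $\varsigma_i$ lies between the local infima and suprema of $\sigma_i$. Passing to the limit in $\frac d{dt}S_i^\nu(z^\nu_i)=\sigma^\nu_i(z^\nu_i)\dot z^\nu_i$ gives $\sigma_i(z_i)\dot z_i=\varsigma_i\dot z_i$. So $\varsigma_i$ is an output.

The mollified fields are uniformly bounded on bounded sets. Existence follows from the Carathéodory and Arzelà–Ascoli theorems. ∎

### A.1.2 Technical lemmas

Fix a regular trajectory and write $\Xi_t=(\Phi(t),\theta,u(t))$. Constants $C$ may depend on it, and on a fixed bound for the sup norm of the perturbations considered.

The path $\Phi$ is Lipschitz, and so is $\dot\phi=\nabla_\pi\mathcal H$. Each $z_i$ is therefore $C^{1,1}$ between breakpoints. By (R2), $\dot z_i$ has finitely many zeros, so preimages of null sets under $z_i$ are null. Consequently
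$$\mathcal T=\{t:\ z_i(t)\text{ is good for }\sigma_i\text{ for all }i\}$$
has full measure. It contains $0$ and $T$ by (R1).

**Lemma A.2 (one activation).** *Let $(z,\sigma)$ be one of the pairs $(z_i,\sigma_i)$. Let $I\subset[0,T]$ be a closed interval and let $f$ be Lipschitz.*

*(a) If $\zeta$ is Lipschitz and $\varsigma$ is an output along $z+\zeta$, then, with $C$ independent of $I$,*
$$\Big|\int_If\,(\varsigma-\sigma(z))\Big|\le C\|f\|_{\rm Lip}\|\zeta\|_I.$$

*(b) Suppose that $z$ takes good values at the endpoints of $I$. There is a linear functional $\Lambda_I$ on Lipschitz functions with the following property. Let $\epsilon_\nu\to0$, and let $\zeta^\nu/\epsilon_\nu$ be bounded in $\|\cdot\|_{\rm Lip}$ and converge uniformly to $\zeta$. For any outputs $\varsigma^\nu$ along $z+\zeta^\nu$,*
$$\frac1{\epsilon_\nu}\int_If\,(\varsigma^\nu-\sigma(z))\to\Lambda_I(f\zeta),\qquad|\Lambda_I(f\zeta)|\le C\|f\|_{\rm Lip}\|\zeta\|_I.$$
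*Moreover $\varsigma^\nu\to\sigma(z)$ in $L^1$, and $(S(z+\zeta^\nu)-S(z))/\epsilon_\nu\to\sigma(z)\zeta$ boundedly and almost everywhere.*

*Proof.* Cut $[0,T]$ at the breakpoints and at the zeros of $\dot z$. Cut once more between any two consecutive such times, at a time where $z$ is good. The value of $z$ is good at every cut. There are finitely many pieces, so we may assume that $I$ lies in one of them.

Put $D=S(z+\zeta)-S(z)$. By (6), $\dot D=(\varsigma-\sigma(z))\dot z+\varsigma\dot\zeta$. On a closed interval $I$ where $\dot z$ does not vanish, integration by parts gives
$$\int_If\,(\varsigma-\sigma(z))=\Big[\frac{fD}{\dot z}\Big]_I-\int_I\Big(\frac f{\dot z}\Big)'D-\int_I\frac{f\,\varsigma\,\dot\zeta}{\dot z}.\tag{7}$$

**Pieces on which $|\dot z|\ge c$.** Part (a) follows from (7) and $|D|\le C|\zeta|$.

For (b), the quotient $D^\nu/\epsilon_\nu$ is bounded and tends to $\sigma(z)\zeta$ whenever $z(t)$ is good. For large $\nu$, the path $z+\zeta^\nu$ is monotone with speed at least $c/2$. Hence $\varsigma^\nu=\sigma(z+\zeta^\nu)$ almost everywhere, and
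$$\int_I|F(z+\zeta^\nu)|\,dt\le\frac2c\,\|F\|_{L^1}\quad\text{for every }F\in L^1(\mathbb R).$$
Approximating $\sigma$ locally in $L^1$ by continuous functions gives $\varsigma^\nu\to\sigma(z)$ in $L^1$. Also $\dot\zeta^\nu/\epsilon_\nu\to\dot\zeta$ weak-$*$. So (7), divided by $\epsilon_\nu$, converges to $\Lambda_I(f\zeta)$, where
$$\Lambda_I(F)=\Big[\frac{\sigma(z)F}{\dot z}\Big]_I-\int_I\sigma(z)\Big(\frac F{\dot z}\Big)'.$$

**Pieces with a zero of $\dot z$ at one end.** Translate and, if necessary, reflect time so that the piece is $[0,t_1]$ and $\dot z(0)=0$. Then
$$|\dot z(t)|\ge ct,\qquad|z(t)-z(0)|\le Ct^2,\qquad|(f/\dot z)'|\le C\|f\|_{\rm Lip}\,t^{-2}.$$
Subtracting a constant from $\sigma$ does not affect the integral, so assume $\sigma(z(0))=0$. Let $\varpi(t)=\omega_{z(0)}(C_0t^2)$ with $C_0$ large. By (3), $\varpi(t)/t^2$ is integrable at $0$. By monotonicity, $\varpi(t)/t\le2\int_t^{2t}\varpi(s)s^{-2}ds$. Therefore
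$$k(\rho):=\sup_{0<t\le\rho}\frac{\varpi(t)}t+\int_0^\rho\frac{\varpi(t)}{t^2}\,dt$$
is finite for every $\rho$ and tends to $0$ with $\rho$.

Let $r=\sup_I|\zeta|$. The case $r=0$ is trivial. Suppose that $I\subset[0,\rho]$ and $0<r\le\rho^2$.

- On $I\cap[0,\sqrt r]$, both $|\varsigma|$ and $|\sigma(z)|$ are at most $\varpi(\sqrt r)$. This part contributes at most $2\|f\|_{\rm Lip}\sqrt r\,\varpi(\sqrt r)\le2\|f\|_{\rm Lip}\,r\,k(\rho)$.
- On $I\cap[\sqrt r,\rho]$, we have $|\zeta|\le t^2$. Hence $|\varsigma|\le\varpi(t)$ and $|D|\le r\varpi(t)$, and we apply (7).

Together these give
$$\Big|\int_If\,(\varsigma-\sigma(z))\Big|\le C\,k(\rho)\,\|f\|_{\rm Lip}\|\zeta\|_I.\tag{8}$$
Taking $\rho$ to be a large constant proves (a).

For (b), only $I=[0,t]$ remains. Split $I$ at a small $\rho$ for which $z(\rho)$ is good. On $[\rho,t]$ the quotient tends to $\Lambda_{[\rho,t]}(f\zeta)$. On $[0,\rho]$ it is $O(k(\rho))$ for large $\nu$, by (8). So the full quotient converges, and its limit is $\lim_{\rho\to0}\Lambda_{[\rho,t]}(f\zeta)$. This depends linearly on the product $f\zeta$ alone, and defines $\Lambda_I$.

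The bound on $\Lambda_I$ follows by applying (a) to $\epsilon_\nu\zeta$. The last two assertions hold away from the zeros of $\dot z$, and hence on all of $I$ by boundedness. ∎

A *perturbation* is a path $Y=(y,q,h,\eta)$ added to $\Xi=(\phi,\pi,\theta,u)$. Here $y$ and $\eta$ are Lipschitz, $q$ is bounded and Borel, and $h$ is constant. Its *size* is $\|y\|_{\rm Lip}+\sup|q|+|h|+\|\eta\|_{\rm Lip}$.

Write $\hat Y=\big(Y,(\sigma_i(z_i)\nabla g_i\cdot Y)_{i}\big)$. For two perturbations and an interval with endpoints in $\mathcal T$, define
$$\mathcal B_I(X,Y)=\int_I\Big(\nabla^2\mathcal H[\hat X,\hat Y]+\sum_ic_i\,\sigma_i(z_i)\,\nabla^2g_i[X,Y]\Big)dt+\sum_i\Lambda_{i,I}\big(c_i\,(\nabla g_i\cdot X)(\nabla g_i\cdot Y)\big).$$
The arguments of $\Lambda_{i,I}$ are Lipschitz because $g_i$ does not depend on $\pi$. **The form $\mathcal B_I$ is bilinear and symmetric.**

**Lemma A.3 (a substitute for the Hessian).** *Write $\partial_Y=\nabla H[\Xi+Y]-\nabla H[\Xi]$, with any choice of outputs.*

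*(a) For every interval $I$,*
$$\Big|\int_I\partial_Y\Big|\le C\Big(\|y\|_I+\|\eta\|_I+|h|+\int_I|q|\Big).$$

*(b) Suppose that $Y^\nu/\epsilon_\nu$ has bounded size and converges to $Y$, weak-$*$ in the $q$-component and uniformly in the others. If $I$ has endpoints in $\mathcal T$, then for every perturbation $X$,*
$$\frac1{\epsilon_\nu}\int_IX\cdot\partial_{Y^\nu}\to\mathcal B_I(X,Y).$$

*Proof.* Let $\tilde b_i$ and $\varsigma_i$ denote the coefficients and outputs along $\Xi+Y$. By (2),
$$\partial_Y=(\tilde b_0-b_0)+\sum_i(\tilde b_i-b_i)\varsigma_i+\sum_ib_i\,(\varsigma_i-\sigma_i(z_i)).\tag{9}$$
Since $g_i$ is $C^2$, the difference $\zeta_i=g_i[\Xi+Y]-g_i[\Xi]$ satisfies $\|\zeta_i\|_I\le C(\|y\|_I+\|\eta\|_I+|h|)$. The same bound holds with Lipschitz norms.

The $b_i$ are $C^1$ functions of $(\Xi,S_1,\dots,S_m)$, and along the reference trajectory they are Lipschitz in time. The first two terms of (9) are thus $O(|Y_t|)$ pointwise, and Lemma A.2(a) bounds the third. This proves (a).

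For (b), we have $\zeta_i^\nu/\epsilon_\nu\to\nabla g_i\cdot Y$ uniformly. By Lemma A.2(b), $(\tilde b_i-b_i)/\epsilon_\nu\to Db_i\,\hat Y$ weak-$*$, and $\varsigma_i^\nu\to\sigma_i(z_i)$ in $L^1$. The first two terms of (9) therefore produce the integral in $\mathcal B_I$. Lemma A.2(b) with $f=c_i\nabla g_i\cdot X$ handles the third. ∎

Let $t_0\in\{0,T\}$. We consider paths $\Phi'=\Phi+(y,q)$ satisfying
$$\Phi'(t)=\Phi(t_0)+\xi+\int_{t_0}^t\big(J\nabla_\Phi H[\Phi',\theta+h,u+\eta]+e\big)\,ds+(0,w(t)),\tag{10}$$
where $e$ and $w$ are bounded and Borel. The *data* $\mathcal D=(\xi,h,\eta,e,w)$ have norm
$$|\mathcal D|=|\xi|+|h|+\|\eta\|_{\rm Lip}+\sup|e|+\sup|w|.$$
The term $w$ is an accumulated impulse. It lets us treat the pulses passed between layers, and the error of the integrator, as small perturbations.

**Lemma A.4 (linear response).**

*(a) Suppose that (10) holds on an interval with endpoint $t_0$, and that $|\mathcal D|\le1$ and $|\Phi'-\Phi|\le1$ there. Then $(y,q,h,\eta)$ has size at most $C|\mathcal D|$ on that interval. For small $|\mathcal D|$, the condition $|\Phi'-\Phi|\le1$ is automatic.*

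*(b) Let $\Phi^\nu$ solve (10) on $[0,T]$ with data $\mathcal D^\nu$. Suppose that $\mathcal D^\nu/\epsilon_\nu$ is bounded and converges to $\mathcal D$. The convergence is required to be uniform for $\eta$, almost everywhere for $e$, and pointwise for $w$ on a set $\mathcal T'\subset\mathcal T$ of full measure containing $0$ and $T$.*

*Then $(\Phi^\nu-\Phi)/\epsilon_\nu$ converges, uniformly in the positions and pointwise on $\mathcal T'$ in the momenta. The limit depends only on $\mathcal D$ and $t_0$.*

*Proof.* (a) The function $\nabla_\pi H$ is locally Lipschitz, so $|\dot y|\le C(|y|+|q|+|\mathcal D|)$. Lemma A.3(a) on the interval between $t_0$ and $t$ gives
$$|y_t|+|q_t|\le C|\mathcal D|+C\Big|\int_{t_0}^t(|\dot y|+|q|)\,ds\Big|.$$
Grönwall's inequality concludes. The last assertion follows by a first-exit argument, since $\Phi'-(0,w)$ is continuous.

(b) By (a), every subsequence has a further subsequence along which the position quotients converge uniformly and the momentum quotients converge weak-$*$. Subtract the reference equation from (10) and divide by $\epsilon_\nu$. By Lemma A.3(b), the right side converges for each $t\in\mathcal T'$. So the momentum quotients converge pointwise there.

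Write $\mathcal B^\Phi_{t_0,t}(Y)$ for the vector obtained by testing $\mathcal B(\cdot,Y)$ on the interval from $t_0$ to $t$ against the coordinate directions of $\Phi$, with a minus sign if $t<t_0$. The limit $Y=(y,q,h,\eta)$ solves
$$(y_t,q_t)=\xi+J\mathcal B^\Phi_{t_0,t}(Y)+\int_{t_0}^te\,ds+(0,w(t)),\qquad t\in\mathcal T'.$$
The position equation contains no $\Lambda$ term. By the bound on $\Lambda$ in Lemma A.2(b), the difference of two solutions satisfies both inequalities in the proof of (a) with $\mathcal D=0$. It therefore vanishes, and the whole sequence converges. ∎

### A.1.3 Proof of Theorem 3.1 and of Theorem 3.4 in continuous time

An *error signal* is a family $(n_\epsilon)$ of bounded Borel functions whose primitives $P_\epsilon(t)=\int_t^Tn_\epsilon$ have two properties. They are bounded uniformly in $\epsilon$, and they converge as $\epsilon\to0$ on a set of full measure containing $0$. For Lipschitz $f$, integration by parts shows that
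$$\langle n,f\rangle=\lim_{\epsilon\to0}\int_0^Tn_\epsilon\cdot f$$
exists.

We write echoes in forward time, as $\Psi^\pm(t)=\Sigma_z\Phi^e(T-t,\pm\epsilon)$. Since $\mathcal H$ and $\ell$ are even in $\pi$, the echoes for the cost $\ell+n_\epsilon(t)\cdot\phi$ are exactly the solutions of
$$\dot\Psi^\pm=J\nabla_\Phi H[\Psi^\pm,\theta,u]\mp\epsilon J\nabla_\Phi\ell[\Psi^\pm,t]\pm\epsilon\,(0,n_\epsilon),\qquad\Psi^\pm(T)=\Phi(T).\tag{11}$$
The values of $\nabla_\theta H$ and $\nabla_uH$ are unchanged by $\Sigma_z$.

**Theorem A.5.** *For every error signal $n$, the echoes (11) exist for small $\epsilon$. The limits $\lambda(t)$ and $G(t)$ exist for almost every $t$ and for $t=T$. The family $n'_\epsilon(t)=\Delta_u(T-t,\epsilon)$ is again an error signal.*

*Let $(y,q)$ be the limit in Lemma A.4(b) for $t_0=0$ and data $(\xi,h,\eta,0,0)$. Then*
$$\int_0^T\nabla_\Phi\ell\cdot(y,q)\,dt+\langle n,y\rangle=\lambda(T)\cdot\xi+G(T)\cdot h+\langle n',\eta\rangle.\tag{12}$$

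*Proof.* **Convergence.** Equation (11) is (10) with $t_0=T$, $e=\mp\epsilon J\nabla_\Phi\ell[\Psi^\pm,t]$ and $w=\mp\epsilon P_\epsilon$. These data are $O(\epsilon)$ as long as $|\Psi^\pm-\Phi|\le1$. By Lemmas A.1 and A.4(a), the echoes exist on $[0,T]$ and stay within $O(\epsilon)$ of $\Phi$.

After division by $\pm\epsilon$, both sets of data have the same limit. Lemma A.4(b) gives
$$\frac{\Psi^\pm-\Phi}{\pm\epsilon}\to(a,b),\qquad a_T=0,\qquad\lambda(T-t)=\Sigma_x\Sigma_z(a_t,b_t)=(-b_t,a_t).$$
Put $X=(a,b,0,0)$ and $\mathcal B=\mathcal B_{[0,T]}$. By Lemma A.3, the primitives of $\Delta_\theta$ and $\Delta_u$ are uniformly bounded and converge at the stated times. The same lemma gives
$$G(T)\cdot h+\langle n',\eta\rangle=-\mathcal B\big((0,0,h,\eta),X\big).\tag{13}$$

**Testing the forward perturbation against the echo.** Let $Y^\nu=(y^\nu,q^\nu,\epsilon_\nu h,\epsilon_\nu\eta)$ come from a trajectory with data $\epsilon_\nu(\xi,h,\eta,0,0)$. It exists by Lemmas A.1 and A.4(a). Hamilton's equations and $a_T=0$ give
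$$\int_0^TX\cdot\partial_{Y^\nu}=\int_0^T(b\cdot\dot y^\nu-a\cdot\dot q^\nu)=\int_0^T(b\cdot\dot y^\nu+\dot a\cdot q^\nu)+a_0\cdot q_0^\nu.$$
Dividing by $\epsilon_\nu$ and passing to the limit,
$$\mathcal B\big(X,(y,q,h,\eta)\big)=\int_0^T(b\cdot\dot y+\dot a\cdot q)+a_0\cdot q_0.\tag{14}$$

**Testing the echo against the forward perturbation.** Let $(a^\epsilon,b^\epsilon)=\Psi^+-\Phi$ and $X^\epsilon=(a^\epsilon,b^\epsilon,0,0)$. From (11) and $b^\epsilon_T=0$,
$$\int_0^T(y,q,0,0)\cdot\partial_{X^\epsilon}=\int_0^T(q\cdot\dot a^\epsilon+\dot y\cdot b^\epsilon)+y_0\cdot b_0^\epsilon+\epsilon\int_0^T\big(\nabla_\Phi\ell[\Psi^+,t]\cdot(y,q)+n_\epsilon\cdot y\big).$$
Dividing by $\epsilon$ and passing to the limit,
$$\mathcal B\big((y,q,0,0),X\big)=\int_0^T(q\cdot\dot a+\dot y\cdot b)+y_0\cdot b_0+\int_0^T\nabla_\Phi\ell\cdot(y,q)+\langle n,y\rangle.\tag{15}$$

Subtract (15) from (14) and use the symmetry of $\mathcal B$. The left side becomes $\mathcal B((0,0,h,\eta),X)$. Since $a_0\cdot q_0-b_0\cdot y_0=\lambda(T)\cdot\xi$, equation (13) gives (12). ∎

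*Proof of Theorem 3.1.* Uniqueness is Lemma A.4(a) with $\mathcal D=0$. Apply Theorem A.5 with $n=0$.

Let $(\xi^\nu,h^\nu)\to0$ be nonzero and put $\epsilon_\nu=|(\xi^\nu,h^\nu)|$. Every subsequence has a further subsequence along which $(\xi^\nu,h^\nu)/\epsilon_\nu$ converges, say to $(\xi,h)$. Lemma A.4(b), dominated convergence and (12) give
$$\frac{L(x+\xi^\nu,\theta+h^\nu)-L(x,\theta)}{\epsilon_\nu}\to\int_0^T\nabla_\Phi\ell\cdot(y,q)=\lambda(T)\cdot\xi+G(T)\cdot h.$$
This is Fréchet differentiability. The input derivative follows from (12) in the same way.

If $T-t\in\mathcal T$, the restriction of the trajectory to $[T-t,T]$ is regular, and we apply the result on that interval. For continuous activations, $\mathcal T=[0,T]$. ∎

*Proof of Theorem 3.4 in continuous time.* Apply Theorem A.5 to unit $N$ with $n=0$. Then apply it to units $N-1,\dots,1$ with zero cost $\ell$, taking as $n$ the signal $n'$ produced by the unit above. All the limits exist.

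Now perturb all initial states and parameters, and normalize as in the previous proof. By Lemma A.4, the position quotients of a unit are bounded in $\|\cdot\|_{\rm Lip}$ and converge uniformly to some $y^{(l)}$. They are therefore admissible input data for the next unit, with limit $\eta^{(l+1)}=y^{(l)}$.

Sum (12) over the units. The term $\langle n,y\rangle$ of unit $l$ cancels the term $\langle n',\eta\rangle$ of unit $l+1$, and $\eta^{(1)}=0$. The difference quotient of $L$ thus tends to
$$\sum_l\big(\lambda^{(l)}(T)\cdot\xi^{(l)}+G^{(l)}(T)\cdot h^{(l)}\big).\qquad\blacksquare$$

### A.1.4 Proof of Theorem 3.2

**A measure on trajectories.** This construction is standard; compare [12]. Fix $R$. By (A4), all trajectories from the closed ball $B_R$ stay in a ball $B_{R'}$. For large $\nu$, the mollified trajectories from $B_R$ stay in $B=B_{R'+1}$. Otherwise, stopping them at their first exit and applying Lemma A.1 would give a trajectory leaving $B_{R'}$.

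Push Lebesgue measure on $B_R$ forward to path space by the mollified flows. The paths are uniformly bounded and uniformly Lipschitz, so a subsequence of these measures converges weakly to a measure $\mu$. It has three properties:

- its support consists of trajectories, by Lemma A.1;
- its marginal at time $0$ is Lebesgue measure on $B_R$;
- every time marginal is at most Lebesgue measure, by Liouville's theorem for the mollified flows.

It suffices to show that $\mu$-almost every path is regular. Indeed, a $\sigma$-compact set of regular paths of full measure projects onto a set of full measure in $B_R$.

Since $\nabla_\phi g_i\ne0$, preimages of null sets under $g_i[\cdot,\theta,u(\tau)]$ are null. The marginal bound therefore gives (R1) almost surely.

Between breakpoints, $\dot z_i=W_i(\Phi(t),t)$, where
$$W_i=\nabla_\phi g_i\cdot\nabla_\pi\mathcal H+\nabla_ug_i\cdot\dot u.$$

**Part 2.** The radius $R'$ can be chosen independently of the wave, since $|u_0|\le1$. Hence $|W_i-\dot u_0|\le\kappa_0$ on $B$, for a constant $\kappa_0$ independent of the wave. If $\kappa>\kappa_0$, then $\dot z_i$ never vanishes and (R2) holds trivially.

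**Part 1.** The gradient $\nabla_\pi W_i=\nabla_\pi^2\mathcal H\,\nabla_\phi g_i$ is continuous in $(\Phi,u)$ and never zero. Fix $i$ and $j$. Cover $B\times u([0,T])$ by finitely many boxes on each of which one $\pi$-derivative of $W_i$ and one $\phi$-derivative of $g_j$ are bounded away from zero. Integrating first in $\pi$ and then in $\phi$ gives, for open $U\subset\mathbb R$ and uniformly in $t$,
$$\big|\{\Phi\in B:\ |W_i(\Phi,t)|\le\beta,\ g_j[\phi,\theta,u(t)]\in U\}\big|\le C\beta\min(1,|U|).$$
For a relatively open $U_0\subset[0,T]$, define
$$O_\beta=\beta^{-1}\big|\{t\in U_0:\ |\dot z_i(t)|\le\beta,\ z_j(t)\in U\}\big|.$$
The marginal bound and Fatou's lemma, along a sequence $\beta\to0$, give
$$\int\liminf O_\beta\,d\mu\le C\,|U_0|\min(1,|U|).\tag{16}$$

On the support of $\mu$, the function $\dot z_i$ is Lipschitz between breakpoints with a uniform constant $C_1$. If it vanishes at some $t_*\in U_0$ with $z_j(t_*)\in U$, then $\liminf O_\beta\ge1/C_1$. We use (16) with two choices of sets.

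- Take $U_0=[0,T]$, and let $U$ of arbitrarily small measure cover the levels that are not tame for $\sigma_j$. Almost surely, at every zero $t_*$ of $\dot z_i$, every level $z_j(t_*)$ is tame for $\sigma_j$.
- Take $U=\mathbb R$, and let $U_0$ of arbitrarily small measure cover the breakpoints and the times where $\dot u$ is not differentiable. Almost surely, no zero occurs at such a time.

Tame levels are points of continuity. By (2) and (6), $\Phi$ and all the $S_j(z_j)$ are then differentiable at each zero $t_*$. Hence $\dot z_i$ is differentiable at $t_*$.

If $\ddot z_i(t_*)=0$, then $O_\beta\to\infty$ for $U_0=[0,T]$ and $U=\mathbb R$. By (16), this happens only on a $\mu$-null set. So almost surely every zero is simple, which proves (R2). ∎

## A.2 Theoretical results in discrete time

**Summary.** We bound the quadrature error along nearby paths (Lemma A.6). We then treat the leapfrog scheme as a solution of (10) whose extra impulse is $o(\epsilon)$.

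Let $\mu_\delta$ be the measure with mass $\delta$ at each midpoint $(k+\frac12)\delta$. Let $\bar\omega$ be the maximum of the moduli $\omega_{z_i(t_*)}$ over the finitely many zeros of the $\dot z_i$, with $\bar\omega=0$ if there are none. Then $\bar\omega(r)\to0$ as $r\to0$.

**Lemma A.6.** *Assume that the $\sigma_i$ have locally bounded variation. Let $Y$ be a perturbation of size at most $r$ on an interval $I$, with $r$ small. Use the outputs $\sigma_i(z_i+\zeta_i)$. Then*
$$\Big|\int_I\nabla V[\Xi+Y]\,(d\mu_\delta-dt)\Big|\le C\delta+Cr\,\bar\omega(Cr).$$

*Proof.* The distribution function of $\mu_\delta-dt$ is bounded by $\delta$. So the quadrature error of a function $F$ on any interval is at most $C\delta(\sup|F|+\operatorname{Var}F)$. Since $V$ does not depend on $\pi$, its coefficients in (2) are uniformly Lipschitz in time along $\Xi+Y$.

Fix $i$, and remove the intervals $[t_*-C_1r,\,t_*+C_1r]$ around the zeros of $\dot z_i$. For large $C_1$ and small $r$, (R2) gives $|\dot z_i|>|\dot\zeta_i|$ on what remains. There, $z_i+\zeta_i$ is monotone on each of boundedly many intervals. The variation of $\sigma_i(z_i+\zeta_i)$ is thus bounded, and the error is $O(\delta)$.

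On a removed interval, $\sigma_i(z_i+\zeta_i)$ differs from a constant by at most $\bar\omega(Cr)$. The error there is at most $C\delta+C(r+\delta)\bar\omega(Cr)$. ∎

*Proof of Theorem 3.3 and of Theorem 3.4 in discrete time.* We treat a stack; Theorem 3.3 is the case $N=1$.

**Forward pass.** Interpolate the leapfrog iterates with piecewise constant momentum, jumping at the midpoints, and with $\dot\phi=\nabla_\pi E$. This path solves (10) with $t_0=0$ and $\xi=h=e=0$. Its impulse $w(t)$ is the quadrature error of $-\nabla_\phi V$ on $[0,t]$.

External inputs are unperturbed, because they are sampled at midpoints. The input from the layer below is its interpolated position delayed by $\delta/2$, extended linearly to negative times. Suppose inductively that this layer has a perturbation of size $O(\delta)$. Its exact position is $C^{1,1}$, so $\|\eta\|_{\rm Lip}=O(\delta)$.

Let $r(t)=\delta+\sup_{[0,t]}|\Phi'-\Phi|$. As long as $r(t)$ is small, the perturbation has size at most $Cr(t)$ on $[0,t]$. Lemmas A.4(a) and A.6 then give
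$$r(t)\le C\delta+C\,r(t)\,\bar\omega(Cr(t)).\tag{17}$$
Choose a small $r_0$ with $C\bar\omega(2Cr_0)\le\frac12$. Whenever $r(t)\le2r_0$, inequality (17) gives $r(t)\le2C\delta$. The function $r$ starts at $\delta$ and its jumps are $O(\delta)$, so for small $\delta$ it never exceeds $r_0$. This layer therefore also has a perturbation of size $O(\delta)$.

**Echoes.** Put $P^\delta(t)=\sum_{k\delta\ge t}n_k$. We prove the following by induction from the top layer down:

- the kicks $\epsilon n_k$ are $O(\delta)$;
- $P^\delta$ is uniformly bounded;
- on a set of full measure containing $0$ and $T$, $P^\delta$ converges to the limiting primitive of the continuous-time nudge.

For the top layer, $P^\delta(t)$ is a Riemann sum converging to $\int_t^T\nabla_\phi\ell$.

Assume the three properties for some layer. Since $E$ is even in $\pi$, its interpolated echoes, written in forward time, solve (10) with $t_0=T$, $h=e=0$, and $|\xi|+\|\eta\|_{\rm Lip}=O(\delta)$. Their impulse is $\mp\epsilon P^\delta$ plus a quadrature error. The argument for (17), with $\delta+\epsilon$ in place of $\delta$, shows that they are perturbations of size $O(\epsilon)$.

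By Lemma A.6 and $\delta=o(\epsilon)$, every quadrature error of $\nabla V$ along these echoes is $o(\epsilon)$, uniformly over intervals. So the data divided by $\pm\epsilon$ have the same limit as in continuous time. For the top layer we count the continuous nudge as part of $w$, which is possible because $\ell$ depends only on positions. Lemma A.4(b) yields the same response $(a,b)$. In particular, $\lambda^\delta(\epsilon)\to\lambda(T)$.

Along each echo, the sum of $\delta\nabla_\theta H^{1/2}$ over the steps is exactly
$$\int_0^T\nabla_\theta E\,dt+\int_0^T\nabla_\theta V\,d\mu_\delta=\int_0^T\nabla_\theta H\,dt+o(\epsilon).$$
Lemma A.3(b) gives $G^\delta(\epsilon)\to G(T)$.

In the same way, $\epsilon\Delta_{u_k}=O(\delta)$ and, uniformly in $t$,
$$\sum_{k\delta\ge t}\Delta_{u_k}=-\frac1{2\epsilon}\int_t^T\Big(\nabla_uH\big|_{+\epsilon}-\nabla_uH\big|_{-\epsilon}\Big)ds+o(1).$$
By Lemma A.3, this is bounded and has the same limit as the primitive of the continuous signal $n'$. This completes the induction. The continuous-time theorem identifies the limits with the gradients of $L$. ∎

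## A.3 Proofs of the counterexamples

*Proof of Proposition 4.1.* At $\theta=0$ the two rough forces in (5) cancel. Thus $\phi(t)=\phi_*+(t-t_*)^2/2$ with $t_*=-\pi_0\in(0,1)$. In forward time the echoes are $\phi\pm\epsilon a$, where $a(t)=(1-t)^2/2$. Since $\nabla_\theta H=\sigma(\phi)$,
$$G_\epsilon=-\frac1{2\epsilon}\int_0^1\big(\sigma(\phi+\epsilon a)-\sigma(\phi-\epsilon a)\big)\,dt.$$

**Part 1.** The activation is nondecreasing, so Fatou's lemma applies. With Tonelli's theorem for the last inequality, there are $c,h_0>0$ such that
$$\liminf_{\epsilon\to0}(-G_\epsilon)\ge\int_0^1a(t)\,\omega'\Big(\frac{(t-t_*)^2}2\Big)dt\ge c\int_0^{h_0}\frac{\omega'(h)}{h^{1/2}}\,dh\ge\frac c2\int_0^{h_0}\frac{\omega(h)}{h^{3/2}}\,dh=\infty.$$

**Part 2.** Let $M_k=2^{4^k}$ and $\sigma(z)=\sum_{k\ge1}M_k^{-1/2}\cos(M_kz)$. This function is bounded. It is $C^{1/2}$ because $\sum_kM_k^{-1/2}\min(2,M_k|h|)\le C|h|^{1/2}$. We have
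$$G_\epsilon=\sum_j\frac{M_j^{-1/2}}\epsilon\int_0^1\sin(M_j\phi)\sin(M_j\epsilon a)\,dt.$$

Consider $G_{1/M_k}-G_{2/M_k}$. The terms $j<k$ contribute $O(M_{k-1}^3M_k^{-2})=o(1)$, because $|\epsilon^{-1}\sin(M_j\epsilon a)-M_ja|\le M_j^3\epsilon^2$. The terms $j>k$ contribute $O(M_kM_{k+1}^{-1/2})=o(1)$. By stationary phase, the term $j=k$ equals
$$M_k^{1/2}\int_0^1\sin(M_k\phi)\,\sin a\,(1-\cos a)\,dt=c_*\big(\sin(M_k\phi_*)+\cos(M_k\phi_*)\big)+o(1).$$
Here $c_*>0$, because $0<a(t_*)<\frac12$.

If $G_\epsilon$ has a finite limit, squaring shows that $1+\sin(2M_k\phi_*)\to0$. By dominated convergence and the Riemann–Lebesgue lemma, this can hold only for a null set of levels $\phi_*$. Since $\phi_*=\phi_0-\pi_0^2/2$, it holds only for a null set of initial states. ∎

*Proof of Proposition 4.2.* The midpoint positions $\phi_{k+1/2}$ increase with $k$. Suppose that one of them lies in $[-\epsilon,\epsilon]$. The first such midpoint is reached in free flight, so it equals $\phi_0+(k+\frac12)\delta\pi_0$. For each $k$ this confines $x$ to a set of measure at most $2\epsilon$. The union over the $K=1/\delta$ steps has measure at most $2\epsilon/\delta$.

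Take $x$ outside this union. As long as the echoes have the same activation values as the forward pass, only the kicks separate them from its reversal. These kicks displace each midpoint by at most $\epsilon$. By induction over the steps, all activation values agree, and $G^\delta(\epsilon)=0$.

Letting $\epsilon\to0$ in the measure bound shows that, for almost every $x$, no midpoint lies on the threshold. The discrete trajectory is then independent of $\theta$ near $0$. Its exact gradient in $\theta$, which is what BPTT computes, is zero. ∎
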